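\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm,hyperref}

\newcommand{\One}{\mathbbm{1}}
\newcommand{\MH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tdim}{Tdim}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}

\title{Closure bounds for threshold dimension under every aggregation rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large the threshold dimension of an aggregate $G(\MH_1,\ldots,\MH_k)$ can be when the rule $G$ is fixed and each class has threshold dimension at most $d$. Ghazi et al.~(ALT 2021) proved an upper bound of $2^{O(kd\log k)}$ and designed one rule that reaches $2^{\Omega(kd)}$. We prove a lower bound for every rule, and match it up to a constant factor in $d$ and a factor $O(\log k)$ in the exponent. For large $d$ the answer lies between $2^{\Omega(\nu d)}$ and $2^{O(\nu d\log k)}$, where $\nu$ is the largest number of disjoint pairs of inputs to which $G$ can be simultaneously sensitive. We show that the factor $\log k$ in this bound is necessary. We also show that the bound $2^{O(kd\log k)}$ survives when one of the classes has dimension as large as $k^2d$, and that in this form it is optimal.
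\end{abstract}

\section{Introduction}
Let $\MH_1,\ldots,\MH_k$ be classes of binary classifiers on a common domain, and let $G:\{0,1\}^k\to\{0,1\}$ be an {\it aggregation rule}. The class $G(\MH_1,\ldots,\MH_k)$ consists of the classifiers $x\mapsto G(h_1(x),\ldots,h_k(x))$ with $h_c\in\MH_c$. We write $T_G(d)$ for the largest {\it threshold dimension} (Definition \ref{def:tdim}) that this class can have when every $\MH_c$ has threshold dimension at most $d$. Throughout, $G$ depends on at least two of its inputs.

Alon, Beimel, Moran and Stemmer \cite{ABMS} bounded $T_G(d)$ by a function doubly exponential in $k$, and showed that it is at least $2^{\Omega(d)}$ for the OR of two inputs. Ghazi, Golowich, Kumar and Manurangsi \cite{GGKM} improved the upper bound to $2^{O(kd\log k)}$. They also proved a lower bound of $2^{\Omega(kd)}$, for a rule built to compare two numbers digit by digit. This leaves two ways in which their upper bound might be improved. It might be far too large for other rules, and it might hold without the factor $\log k$, as they asked. Their proof goes through multicolor Ramsey numbers, for which a recent preprint of Yang and Mao \cite{YM} shows the logarithm to be necessary. This gives no lower bound on $T_G(d)$, since a graph without large cliques can have large threshold dimension.

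Our main contribution is to determine, up to the logarithm, how far the bound can be improved for each rule. We also show that the logarithm is necessary in two natural strengthenings of the bound. The relevant parameter, $\nu_r(G)$, counts disjoint pairs of simultaneously sensitive inputs along a walk in $\{0,1\}^k$ that changes each input at most $r$ times (Definition \ref{def:nu}). For $r\ge k$ it does not depend on $r$, and we denote it by $\nu(G)$. Specifically:
\begin{enumerate}
\item For every rule $G$ and every $d\ge1$, we show that
$$
T_G(700d)\ \ge\ 2^{d\,\nu_d(G)}\qquad\text{and}\qquad T_G(d)\ \le\ 2^{O(d\,\nu_{17d}(G)\log k)}
$$
(Propositions \ref{prop:lb} and \ref{prop:ub}). It follows that $T_G(d)\ge 2^{\Omega(d\,D(G))}$ once $d$ exceeds an absolute constant, where $D(G)$ is the decision tree depth (Proposition \ref{prop:dt}). Thus the upper bound of \cite{GGKM} is nearly tight for all rules of depth $\Omega(k)$. It is also nearly tight for some rules of depth $O(\log k)$ (Observation \ref{obs:examples}).
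\item The factor $\log k$ above cannot be removed. For rules with $\nu(G)$ of any order from $\log k$ to $k^{1-\epsilon}$, and $d$ large, we give examples with $T_G(d)=2^{\Theta(d\,\nu(G)\log k)}$ (Proposition \ref{prop:mux}). In particular, the multiplexer has $T_G(d)=2^{\Theta(d\log^2k)}$ (Corollary \ref{cor:mux}).
\item Suppose that $k$ classes have threshold dimension at most $d$, where $d\ge256$, and one more has threshold dimension at most $t\ge 6dk\log k$. Then the largest threshold dimension of an aggregate is $(t/d)^{\Theta(kd)}$, and parity attains this order (Proposition \ref{prop:one}). When $t/d$ is polynomial in $k$, this is $2^{\Theta(kd\log k)}$.
\end{enumerate}
We do not close the gap of \cite{GGKM} in its original form, where the rule is the worst possible and all classes have the same dimension.

\section{Closure bounds for a fixed aggregation rule}
\subsection{Preliminaries}
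We write $[n]=\{1,\ldots,n\}$, and $\log$ is in base $2$. All matrices have entries in $\{0,1\}$. It will be convenient to view a class as a matrix, with a row for each classifier and a column for each point.

\begin{defn}[Threshold dimension]
\label{def:tdim}
A {\normalfont ladder} of length $n$ in a matrix $M$ consists of rows $p_1,\ldots,p_n$ and columns $q_1,\ldots,q_n$ with $M(p_i,q_j)=\One[i\ge j]$ for all $i,j\in[n]$. The {\normalfont threshold dimension} $\Tdim(M)$ is the length of a longest ladder.
\end{defn}

If a ladder is listed as $q_1,p_1,q_2,p_2,\ldots,q_n,p_n$, then an entry is $1$ exactly when its column precedes its row. We say that $N\times N$ matrices $M_1,\ldots,M_k$ {\it represent the order on $N$ points} if
$$
G(M_1(p,q),\ldots,M_k(p,q))=\One[p\ge q]\qquad\forall p,q\in[N].
$$
Then $T_G(d)$ is the largest $N$ for which this is possible with $\Tdim(M_c)\le d$ for all $c$. Indeed, a ladder in $G(\MH_1,\ldots,\MH_k)$ with classifiers $G(h_{p1},\ldots,h_{pk})$ and points $x_q$ gives the matrices $M_c(p,q)=h_{pc}(x_q)$. Conversely, one can take $\MH_c$ to be the set of rows of $M_c$.

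A coordinate $c\in[k]$ is {\it sensitive} at $z\in\{0,1\}^k$ if flipping $z_c$ changes $G(z)$. A pair of distinct coordinates is {\it sensitive} at $z$ if each of the two is. For $F\subseteq[k]$ and $\alpha\in\{0,1\}^F$, let $G_\alpha$ be the function of the other coordinates obtained by fixing those in $F$ to $\alpha$.

\begin{defn}[Sensitive pair number]
\label{def:nu}
For an integer $r\ge0$, let $\nu_r(G)$ be the largest $m$ for which there are points $z^1,\ldots,z^m\in\{0,1\}^k$ and disjoint pairs $P_1,\ldots,P_m\subseteq[k]$ such that $P_i$ is sensitive at $z^i$ for every $i$, and every coordinate changes its value at most $r$ times along $z^1,\ldots,z^m$. Let $\nu(G):=\nu_k(G)$.
\end{defn}

The points may repeat. Since $m\le k/2$, the limit on changes is vacuous when $r\ge k$.

Both of our bounds rely on the next lemma, which finds sensitive pairs while disturbing few coordinates outside them. It uses the standard fact about minimal sensitive blocks from \cite{Nis}. Walks that meet many single sensitive coordinates were studied, for a different purpose, by Gopalan, Servedio, Tal and Wigderson \cite{GSTW}.

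\begin{lemma}
\label{lem:extend}
Let $F\subseteq[k]$ and $\alpha\in\{0,1\}^F$, and suppose that $G_\alpha$ depends on at least two coordinates. Then there are a nonempty set $K\subseteq[k]\setminus F$ and a point $w\in\{0,1\}^k$, equal to $\alpha$ on $F$ and to $0$ outside $F\cup K$, such that $K$ contains at least $|K|/4$ disjoint pairs that are sensitive at $w$.
\end{lemma}
\begin{proof}
Write $f=G_\alpha$, and identify its inputs with subsets of $[k]\setminus F$. We specify $w$ by such a subset. Let $B$ be a minimal set with $f(B)\ne f(\emptyset)$. Every element of $B$ is sensitive at $B$, so if $|B|\ge2$ we may take $w=K=B$.

Suppose that $B=\{a\}$. Let $\ell$ be the function of coordinate $a$ alone that agrees with $f$ at $\emptyset$ and $\{a\}$. As $f\neq\ell$, we can choose $Y$ with $f(Y)\ne\ell(Y)$ and with $B':=Y\setminus\{a\}$ as small as possible. The set $B'$ is nonempty, and for each $b\in B'$,
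$$
f(Y\setminus\{b\})=\ell(Y\setminus\{b\})=\ell(Y)\ne f(Y).
$$
Put $K=B'\cup\{a\}$. If $|B'|\ge2$, take $w=Y$, where $B'$ supplies $\lfloor|B'|/2\rfloor\ge|K|/4$ pairs. If $B'=\{b\}$, take $w=Y\setminus\{b\}$. This point is $\emptyset$ or $\{a\}$, so both $a$ and $b$ are sensitive at it.
\end{proof}

The lemma shows that $\nu_r(G)\ge1$. It also shows that a set $F$ meets every sensitive pair if and only if each assignment to $F$ leaves a function of at most one coordinate. So $\nu(G)$ is, within a factor of $2$, the number of address bits needed to view $G$ as a multiplexer.

An {\it exploration} starts with $F=\emptyset$ and makes a sequence of {\it extensions}. An extension applies Lemma \ref{lem:extend} to some $\alpha\in\{0,1\}^F$ meeting its hypothesis, records each of the resulting pairs together with the point $w$, and replaces $F$ by $F\cup K$. The recorded pairs are disjoint, and there are at least $|F|/4$ of them. A coordinate is $0$ in all points recorded before the extension that adds it to $F$.

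\subsection{An upper bound}
Proposition \ref{prop:ub} replaces the factor $k$ in the exponent of \cite[Proposition 3.2]{GGKM} by the sensitive pair number. The proof passes to nested neighborhoods, as in the Erd\H{o}s--Szekeres proof of Ramsey's theorem \cite{ES}. It keeps track of only the explored coordinates, and it pays mainly for departures from a guess of their values.

\begin{proposition}
\label{prop:ub}
Let $d\ge1$, $\nu=\nu_{17d}(G)$ and $s=\min\{k,2d\nu\}$. Then
$$
T_G(d)\le s^{O(d\nu)}\le 2^{O(d\nu\log k)}.
$$
\end{proposition}
\begin{proof}
Let $M_1,\ldots,M_k$ have threshold dimension at most $d$ and represent the order on $N$ points. We run an exploration while maintaining a guess $\gamma\in\{0,1\}^F$. Put $U_1=[N]$. As long as $|U_i|\ge2$, perform round $i$ as follows.
\begin{enumerate}
\item While $G_\gamma$ depends on at least two coordinates, extend with $\alpha=\gamma$, and replace $\gamma$ by the restriction of $w$ to the new set $F$.
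\item Let $p_i=\min U_i$. The {\it profile} of $q\in U_i\setminus\{p_i\}$ is the list of the $2|F|$ bits $M_c(p_i,q)$ and $M_c(q,p_i)$, for $c\in F$. Its {\it cost} is the number of these bits that differ from the corresponding $\gamma_c$. The sum of $s^{-\mathrm{cost}}$ over all possible profiles is $(1+1/s)^{2|F|}$. Hence some profile, of cost $e_i$ say, is shared by a nonempty set $U_{i+1}\subseteq U_i\setminus\{p_i\}$ with
$$
|U_i|-1\le s^{e_i}(1+1/s)^{2|F|}\,|U_{i+1}|.
$$
\item For each $c\in F$, set $\gamma_c$ to the common value of $M_c(p_i,q)$ for $q\in U_{i+1}$.
\end{enumerate}
Let $R$ be the number of rounds, let $E=\sum_ie_i$, and let $F^*$ be the final value of $F$. Since $|U_{R+1}|=1$,
\begin{equation}
\label{eq:N}
N\le(R+1)\,s^E\,(1+1/s)^{2|F^*|R}.
\end{equation}

Say that round $i$ has {\it type $(x,y)$ for $c$} if $M_c(p_i,q)=x$ and $M_c(q,p_i)=y$ for all $q\in U_{i+1}$. Every round in which $c\in F$ has a type for $c$. Call the types $(0,1)$ and $(1,0)$ {\it mixed}.

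There cannot be rounds $i_1<\cdots<i_{2d+2}$ whose types for $c$ have $y=1$ at odd positions and $x=0$ at even positions. Otherwise the columns $p_{i_1},p_{i_3},\ldots$ and the rows $p_{i_2},p_{i_4},\ldots$ would form a ladder of length $d+1$ in $M_c$. Hence at most $2d+1$ rounds have type $(0,1)$ for $c$, and the subsequence of types $(0,0)$ and $(1,1)$ changes at most $2d+1$ times. Also, at most $2d+1$ rounds have type $(1,0)$, since $2d+2$ of them would give a ladder of length $d+1$ when listed in reverse.

Suppose that $c$ contributes to the cost of a round. Then the round is the first in which $c\in F$, or it is mixed for $c$, or it follows a round that is mixed for $c$, or it and its predecessor have different unmixed types. There are at most
$$
1+2(4d+2)+(2d+1)=10d+6
$$
such rounds. It follows that
\begin{equation}
\label{eq:E}
E\le 32d\,|F^*|.
\end{equation}
The value $\gamma_c$ changes only in such rounds. So coordinate $c$ changes at most $10d+7\le17d$ times along the recorded points, and therefore $|F^*|\le4\nu$.

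It remains to bound $R$. At most $E$ rounds have positive cost. Consider a round $i$ of cost $0$, and let $q\in U_{i+1}$. The entries at both $(p_i,q)$ and $(q,p_i)$ agree with $\gamma$ on $F$, yet $G$ takes the values $0$ and $1$ on them, respectively. By step 1, $G_\gamma$ must then be a single coordinate $c$ or its negation, and the round has type $(0,1)$ or $(1,0)$ for $c$ accordingly. Thus there are at most $(4d+2)k$ rounds of cost $0$. Moreover, at most $2d+1$ of them are consecutive, since they leave $\gamma$ unchanged. As $|F^*|\le\min\{k,4\nu\}\le 2s$, we get
$$
R\le E+\min\{(4d+2)k,\ (2d+1)(E+1)\}=O(ds).
$$
Substituting into (\ref{eq:N}), with $E\le128d\nu$ and $s\ge2$, gives $N\le s^{O(d\nu)}$.
\end{proof}

\subsection{A lower bound for every rule}
We now show that Proposition \ref{prop:ub} is nearly tight, whatever the rule.

\begin{proposition}
\label{prop:lb}
For every $d\ge1$, we have $T_G(700d)\ge2^{d\,\nu_d(G)}$.
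\end{proposition}

As in \cite[Proposition 3.4]{GGKM}, the order will be lexicographic. There the rule itself finds the first digit in which two numbers differ. For an arbitrary rule, the matrices have to do this, and they also have to steer $G$ to a point where the pair in charge of that digit is sensitive. Before the proof we give two lemmas, which bound the cost of steering and the cost of a digit.

For an $I\times I$ matrix $A$ and a $J\times J$ matrix $M$, let $A[M]$ be the matrix with rows and columns indexed by $I\times J$ and with entries
$$
A[M]\big((u,p),(v,q)\big)=\begin{cases}A(u,v)&\text{if }u\ne v,\\ M(p,q)&\text{if }u=v.\end{cases}
$$
The diagonal of $A$ plays no role, and we ignore it. Let $\lambda(A)$ be the length of a longest ladder in $A$ whose row and column indices are all distinct elements of $I$.

A {\it layer} on an ordered set $I$ is a tuple $(A_1,\ldots,A_k)$ of $I\times I$ matrices such that
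$$
G(A_1(u,v),\ldots,A_k(u,v))=\One[u>v]\qquad\forall u\ne v.
$$
To {\it stack} layers $A^1,\ldots,A^n$ on $I$, choose $y\in G^{-1}(1)$, let $M_c^0$ be the $1\times1$ matrix with entry $y_c$, and put $M_c^j=A_c^j[M_c^{j-1}]$. By induction, $M_1^n,\ldots,M_k^n$ represent the lexicographic order on $|I|^n$ points.

\begin{lemma}
\label{lem:subst}
Let $A$ and $M$ be square matrices.
\begin{enumerate}
\item $\Tdim(A[M])\le(2\lambda(A)+1)(\Tdim(M)+2)$.
\item If $A$ is symmetric, then $\Tdim(A[M])\le\Tdim(M)+4\lambda(A)+4$.
\item If $A^1,\ldots,A^j$ are constant with the same value, then $\Tdim(A^j[\cdots A^1[M]\cdots])\le\Tdim(M)+8$.
\end{enumerate}
\end{lemma}
\begin{proof}
List a ladder of $A[M]$ as $q_1,p_1,\ldots,q_n,p_n$. Group these $2n$ positions into {\it blocks} according to their first coordinate, which is an element of $I$. Two rows in one block agree on every column outside that block. Hence a block that contains two rows contains every column listed between them. The same holds with rows and columns exchanged.

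We claim that a block with at least three positions is an interval. It has two positions of the same kind, so it has two adjacent positions. Extend these to a maximal interval in the block. Suppose that the block also has a position $x$ outside this interval, say to the right, and let $y<x$ be the position just after the interval. If $x$ is of the same kind as $y-1$, then $y$ is in the block. Otherwise $x$ is of the same kind as $y-2$, so $y+1$ is in the block, and again so is $y$. This contradicts maximality and proves the claim.

Call $(q_i,p_i)$ the $i$th {\it couple}. The couples contained in one block give a ladder in $M$. By the claim, each block therefore meets at most $\Tdim(M)+2$ couples.

Now go through the couples in order, trying to select a column, then a row, then a column, and so on. In each couple examine only the member of the kind currently wanted, and select it if its block contains no selected position. The blocks of the first $2j$ selected positions form a ladder of length $j$ in $A$, with distinct indices. So at most $2\lambda(A)+1$ positions are selected. Every couple meets the block of a selected position, which proves part 1.

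If blocks $u$ and $v$ both have at least three positions, and $u$ comes first, then $A(u,v)=0$ and $A(v,u)=1$. When $A$ is symmetric, all blocks but at most one thus meet at most two couples. Hence $n\le\Tdim(M)+2+2(2\lambda(A)+1)$, which is part 2. Finally, the matrix in part 3 equals $A[M]$ for a single constant matrix $A$, and such a matrix is symmetric with $\lambda(A)\le1$.
\end{proof}

The second lemma adapts the random construction of \cite[Theorem 2.2]{ABMS} for the OR of two inputs.

\begin{lemma}
\label{lem:digit}
Let $\{a,b\}$ be sensitive at $w$, and let $t\ge1$ be an integer. There is a layer on $[2^t]$ such that $\lambda(A_a),\lambda(A_b)\le4t+1$, and $A_c$ is constant with value $w_c$ for every $c\notin\{a,b\}$.
\end{lemma}
\begin{proof}
Treat each ordered pair $u\ne v$ independently. If $G(w)=\One[u>v]$, let $(A_1(u,v),\ldots,A_k(u,v))$ be $w$. Otherwise let it be $w$ with one of the coordinates $a,b$ flipped, chosen uniformly at random. This always gives a layer.

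For $c\in\{a,b\}$, a ladder of length $n$ in $A_c$ has at least $n(n-1)/2$ entries different from $w_c$. Each entry differs from $w_c$ with probability at most $1/2$. With $n=4t+2$, the probability that $\lambda(A_a)\ge n$ or $\lambda(A_b)\ge n$ is thus at most $2\cdot2^{2tn}\cdot2^{-n(n-1)/2}=2^{1-n/2}<1$.
\end{proof}

It is not enough to stack these layers along the walk in Definition \ref{def:nu}. By Lemma \ref{lem:subst}, the changes that a coordinate makes after its own layer cost an additive term, but those it makes before that layer cost a factor. This would only bound the dimensions by $O(d^2)$. We use an exploration to obtain a walk on which each coordinate changes at most once before it is used.

\begin{proof}[Proof of Proposition \ref{prop:lb}]
Let $m=\nu_d(G)$, with points $z^1,\ldots,z^m$ and pairs $P_1,\ldots,P_m$ as in Definition \ref{def:nu}. Run the following exploration: for $i=1,\ldots,m$ in turn, as long as $P_i\cap F=\emptyset$, extend with $\alpha$ equal to the restriction of $z^i$ to $F$. This is allowed because $G_\alpha$ depends on both coordinates of $P_i$.

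At the end $F$ meets every $P_i$, so $|F|\ge m$. We have therefore recorded disjoint pairs $Q_1,\ldots,Q_n$ and points $w^1,\ldots,w^n$, in this order, with $n\ge m/4$.

Fix a coordinate $c$. The sequence $w_c^1,\ldots,w_c^n$ is $0$ until the extension that adds $c$ to $F$, and it is constant during that extension. Afterwards it takes values $z_c^i$ with $i$ nondecreasing. So it has at most $d+3$ runs of equal values. Moreover, if $c\in Q_j$, then $w_c^1,\ldots,w_c^{j}$ has at most two runs.

Let $t=4d$, let $A^j$ be the layer given by Lemma \ref{lem:digit} for $Q_j$ and $w^j$, and stack $A^1,\ldots,A^n$. The resulting matrices represent the order on $2^{tn}\ge2^{dm}$ points. We bound their dimensions using Lemma \ref{lem:subst}. If $c$ lies in none of the $Q_j$, then $\Tdim(M_c^n)\le1+8(d+3)$. If $c\in Q_j$, then $\Tdim(M_c^{j-1})\le17$, so $\Tdim(M_c^j)\le19(8t+3)$, and
$$
\Tdim(M_c^n)\le19(32d+3)+8(d+3)=616d+81.
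$$
In both cases the dimension is at most $700d$.
\end{proof}

For $d\ge700k$, Propositions \ref{prop:ub} and \ref{prop:lb} together give
$$
2^{\Omega(d\,\nu(G))}\ \le\ T_G(d)\ \le\ 2^{O(d\,\nu(G)\log k)}.
$$

\subsection{Sensitive pairs vs.~decision tree depth}
Let $D(G)$ be the least depth of a decision tree that computes $G$. The sensitive pair number is never much smaller than $D(G)$, even when only two changes per coordinate are allowed.

\begin{proposition}
\label{prop:dt}
We have $D(G)\le4\nu_2(G)+1$. Consequently $T_G(d)\ge2^{\Omega(d\,D(G))}$ for all $d\ge1400$.
\end{proposition}
\begin{proof}
To evaluate $G(z)$, run an exploration in which $\alpha$ is always the restriction of $z$ to $F$, querying coordinates as they join $F$. Stop when $G_\alpha$ depends on at most one coordinate, so that one more query suffices. Along the recorded points, coordinate $c$ is first $0$, then takes the value with which it joins $F$, and then equals $z_c$. Hence $|F|\le4\nu_2(G)$. The second statement follows from Proposition \ref{prop:lb} applied to $\lfloor d/700\rfloor\ge2$.
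\end{proof}

For instance, $T_G(d)\ge2^{\Omega(kd)}$ for every nonconstant symmetric rule and every read-once AND/OR formula on $k$ inputs. Also, every rule that depends on all $k$ inputs has $D(G)\ge\log k$, and so $T_G(d)\ge k^{\Omega(d)}$. The next two examples show that $D(G)$ can greatly underestimate the exponent, and that the subscript in $\nu_r$ is needed.

\begin{observation}
\label{obs:examples}
There are rules with arbitrarily many inputs and $D(G)=O(\log k)$ that have each of the following behaviors:
\begin{enumerate}
\item $T_G(d)\ge2^{\Omega(kd)}$ for all $d\ge700$.
\item $2^{\Omega(d^2)}\le T_G(d)\le2^{O(d^2\log^2k)}$ for all $700\le d\le k$.
\end{enumerate}
\end{observation}
\begin{proof}
For part 1, place the $k=2^a-1$ inputs on the nodes of a complete binary tree with $a$ levels. The rule walks down from the root, going left on $0$ and right on $1$, and outputs the input at the leaf it reaches. Set the right leaves to $1$ and all other inputs to $0$. We can direct the walk to each of the $2^{a-2}$ parents of leaves, from left to right, changing each higher input only once. Each time, the parent and its left child form a sensitive pair. So $\nu_1(G)\ge(k+1)/4$, and Proposition \ref{prop:lb} applies.

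For part 2, let $G(v,y)=y_{v,0}\oplus y_{v,1}$, where $v\in\{0,1\}^a$ and $k=a+2^{a+1}$. Visiting distinct values of $v$ shows that $\nu_r(G)\ge\min\{r+1,2^a\}$. On the other hand, a walk with at most $r$ changes per coordinate visits at most $ra+1$ values of $v$, and at most $a$ disjoint pairs contain a bit of $v$. So $\nu_r(G)\le(r+1)a+1$. Now apply Propositions \ref{prop:ub} and \ref{prop:lb}.
\end{proof}

\section{Tight closure bounds with a logarithmic factor}
\subsection{Multiplexers}
In the proof of Proposition \ref{prop:ub}, each unit of threshold dimension of an explored coordinate may cost a factor polynomial in $k$. Proposition \ref{prop:mux} shows that this loss really occurs. The address bits carry sparse random graphs. These are symmetric, so by Lemma \ref{lem:subst} one bit can serve many layers at an additive cost.

\begin{proposition}
\label{prop:mux}
Let $n\ge1$ and $m\ge2$ be powers of two. There is a rule $G$ on $k=2nm+n+\log(nm)$ inputs such that:
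\begin{enumerate}
\item $\nu(G)\le n+\log(nm)$.
\item $T_G(d)\ge m^{\Omega(nd)}$ for all $d\ge400nm$.
\end{enumerate}
\end{proposition}
\begin{proof}
The inputs are a string $v$ of $\log(nm)$ bits, which encodes a pair $(i,j)\in[n]\times[m]$, a string $u\in\{0,1\}^n$, and a table $y$ indexed by $[n]\times[m]\times\{0,1\}$. The output is $y_{i,j,u_i}$. At any point only one bit of $y$ is sensitive, which proves part 1.

Let $s=\lfloor d/(22m)\rfloor\ge18$, $t=\lfloor(s\log m)/16\rfloor\ge1$ and $\ell=sm$. Let $S$ be the adjacency matrix of a random graph on $[2^t]$ with edge probability $m^{-1/2}$. For $b\in\{0,1\}$ define
$$
B_b(p,q)=\One[p>q\text{ and }S(p,q)=b].
$$
A ladder of length $s$ with distinct indices, in either $S$ or $B_1$, gives distinct vertices $p_1,\ldots,p_s,q_1,\ldots,q_s$ with $p_i$ adjacent to $q_j$ for all $i\ge j$. Since $2^t\le m^{s/16}$, such vertices exist with probability at most $m^{s^2/8}\,m^{-s^2/4}<1/2$. Similarly, a ladder of length $\ell$ with distinct indices in $B_0$ requires more than $\ell^2/2$ specified non-edges. It exists with probability at most
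$$
m^{s\ell/8}\exp\Big(-\frac{\ell^2}{2\sqrt m}\Big)=\exp\Big(s\ell\Big(\frac{\ln m}8-\frac{\sqrt m}2\Big)\Big)<\frac12 .
$$
So we can fix $S$ with $\lambda(S)<s$ and $\lambda(B_0),\lambda(B_1)<sm$.

For each $(i,j)$, define a layer on $[2^t]$ as follows. The bits of $v$ are constant and encode $(i,j)$. The input $u_i$ gets the matrix $S$, the input $y_{i,j,b}$ gets $B_b$, and all other inputs are constantly $0$. Stack these $nm$ layers so that those with the same $i$ are consecutive. By Lemma \ref{lem:subst}, the resulting threshold dimensions are at most
\begin{align*}
&1+8nm&&\text{for a bit of }v,\\
&1+8+4sm+8&&\text{for a bit of }u,\\
&11(2sm-1)+8&&\text{for a bit of }y.
\end{align*}
All three are at most $d$. The order represented has $2^{tnm}=m^{\Omega(nd)}$ points.
\end{proof}

Suppose that $\log m\le n\le m^C$ for a constant $C$. Then $\nu(G)\le3n$ and $\log k=O(\log m)$, so Proposition \ref{prop:ub} matches this lower bound. We get $\nu(G)=\Theta(n)$ and
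$$
T_G(d)=2^{\Theta(d\,\nu(G)\log k)}\qquad\text{for }d\ge400nm,
$$
with constants depending only on $C$. The same holds for the standard {\it multiplexer} $G(x,y)=y_x$, where $x\in\{0,1\}^a$ and $k=a+2^a$.

\begin{corollary}
\label{cor:mux}
For $a\ge4$ and $d\ge400k$, the multiplexer satisfies $T_G(d)=2^{\Theta(d\log^2k)}$.
\end{corollary}
\begin{proof}
Since $\nu(G)\le a$, the upper bound follows from Proposition \ref{prop:ub}. For the lower bound, let $n$ be the power of two in $(a/8,a/4]$, and let $m=2^{\lfloor a/2\rfloor}$. Then $n+\log(nm)\le a$ and $nm\le k$. Take the matrices from Proposition \ref{prop:mux}. Give those of $v$ and $u$, padded with zero matrices, to the address bits. Give to each data bit the matrix of the table entry that its address selects. These matrices represent the order on $m^{\Omega(nd)}=2^{\Omega(a^2d)}$ points.
\end{proof}

\subsection{One class of larger dimension}
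We return to arbitrary rules, and allow a single class to be more complex than the rest. Proposition \ref{prop:one} shows that the bound $2^{O(kd\log k)}$ still holds when this class has dimension $k^{O(1)}d$, and that it is then tight. In the lower bound, the simple classes are independent random blow-ups of sparse matrices. This idea comes from the multicolor Ramsey constructions of Alon and R\"odl \cite{AR}. There the blow-ups cover most pairs, whereas here their parity hides the order.

\begin{proposition}
\label{prop:one}
Let $k\ge2$, $d\ge256$ and $t\ge6dk\log k$ be integers.
\begin{enumerate}
\item If $\Tdim(\MH_0)\le t$ and $\Tdim(\MH_c)\le d$ for all $c\in[k]$, then $\Tdim(G(\MH_0,\ldots,\MH_k))\le(t/d)^{O(kd)}$ for every $G:\{0,1\}^{k+1}\to\{0,1\}$.
\item When $G$ is parity, there are such classes with $\Tdim(G(\MH_0,\ldots,\MH_k))\ge(t/d)^{\Omega(kd)}$.
\end{enumerate}
\end{proposition}
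\begin{proof}
For part 1 we need only $t\ge kd$. Run the rounds from the proof of Proposition \ref{prop:ub} with $F=[k]$ from the start, an arbitrary initial guess, and $s=t/d$. As before, (\ref{eq:E}) gives $E\le32dk$. A round of cost $0$ is mixed for coordinate $0$, so $R\le E+4t+2\le38t$. Then (\ref{eq:N}) gives
$$
N\le(38t+1)\,(t/d)^{32dk}\,e^{76dk}=(t/d)^{O(kd)}.
$$

For part 2, let $h$ be the largest integer with $6dh\log h\le t$. Then $h\ge k$ and $h^5\ge t/d$. Put
$$
L=h^{\lfloor d/8\rfloor},\qquad n=\lceil48h\ln L\rceil,\qquad N=\lceil L^{k/32}\rceil.
$$
We have $N\ge(t/d)^{\Omega(kd)}$ and $n\le6dh\log h\le t$. Since $d\ge256$, we also have $4n\le\sqrt L$.

First choose maps $\phi_1,\ldots,\phi_k:[N]\to[L]$ independently and uniformly at random. Call $c$ {\it bad} for an $n$-element set $P\subseteq[N]$ if $|\phi_c(P)|\le n/2$. This requires at least $n/2$ elements of $P$ to repeat an earlier value, so it has probability at most $2^n(n/L)^{n/2}\le L^{-n/4}$. The number of sets $P$ is at most $(N/2)^n\le L^{kn/32}$. Hence the probability that some $P$ has at least $k/4$ bad coordinates is at most
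$$
L^{kn/32}\cdot2^k\cdot L^{-kn/16}<1.
$$
Fix maps for which no $P$ does.

Next let $S_1,\ldots,S_k$ be $L\times L$ matrices whose entries are all independent and equal to $1$ with probability $1/h$. Define
$$
M_c(p,q)=S_c(\phi_c(p),\phi_c(q))\quad(c\in[k]),\qquad M_0(p,q)=\One[p\ge q]\oplus\bigoplus_{c=1}^kM_c(p,q).
$$
Under parity, $M_0,\ldots,M_k$ represent the order on $N$ points. For $c\in[k]$ we have $\Tdim(M_c)\le\Tdim(S_c)$. The probability that some $S_c$ has a ladder of length $d+1$ is at most
$$
k\,L^{2(d+1)}\,h^{-(d+1)(d+2)/2}\le k\,h^{-(d+1)}<1/2.
$$

It remains to show that $M_0$ has a ladder of length $n$ with probability less than $1/2$. Fix a sequence of $n$ distinct rows and a sequence of $n$ distinct columns, with underlying sets $P$ and $Q$. Let $V\in\mathbb F_2^{P\times Q}$ be the restriction of $\bigoplus_{c=1}^kM_c$. The two sequences form a ladder in $M_0$ exactly when $V$ equals one particular matrix $V_0$.

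For each $c$, partition $P\times Q$ into $m_c$ cells according to the value of $(\phi_c(p),\phi_c(q))$. At least $k/2$ coordinates are bad for neither $P$ nor $Q$. Let $\mathcal C$ be the set of these, so that $m_c\ge n^2/4$ for $c\in\mathcal C$. For $\xi\in\mathbb F_2^{P\times Q}$, let $W_c(\xi)$ be the number of cells of the $c$th partition on which $\xi$ has odd sum. Each cell carries its own independent entry of $S_c$, so
$$
\E\,(-1)^{\langle\xi,V\rangle}=(1-2/h)^{\sum_cW_c(\xi)},
$$
where $0^0=1$. Now let $\xi$ be uniform. Fourier inversion and the convexity of the exponential give
$$
\Pr[V=V_0]\le\E_\xi\exp\Big(-\frac2h\sum_{c\in\mathcal C}W_c(\xi)\Big)\le\frac1{|\mathcal C|}\sum_{c\in\mathcal C}\E_\xi\exp\Big(-\frac khW_c(\xi)\Big).
$$
The variable $W_c(\xi)$ is binomial with parameters $m_c$ and $1/2$. Since $k/h\le1$, each expectation on the right equals
$$
\Big(\frac{1+e^{-k/h}}2\Big)^{m_c}\le\Big(1-\frac k{4h}\Big)^{n^2/4}\le\exp\Big(-\frac{kn^2}{16h}\Big)\le L^{-3kn}.
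$$
There are at most $N^{2n}\le L^{2kn}$ choices of the two sequences. So $\Pr[\Tdim(M_0)\ge n]\le L^{-kn}<1/2$, as required.
\end{proof}

\section{Future work}
Proposition \ref{prop:mux} shows that the logarithm in Proposition \ref{prop:ub} is needed for rules with $\nu(G)$ as large as $k^{1-\epsilon}$. The gain in that construction is about $\log(k/\nu(G))$, so it disappears when $\nu(G)$ is linear in $k$. Likewise, the lower bound of Proposition \ref{prop:one} uses one class of dimension of order $kd\log k$. Whether $k$ classes of dimension $d$ can reach $2^{\omega(kd)}$, the question raised in \cite{GGKM}, remains open.

It would also be interesting to find a refinement of $\nu(G)$ that determines $\log T_G(d)$ up to a constant factor for every rule. Lemma \ref{lem:subst} suggests that it should distinguish the inputs that can be used symmetrically from those that cannot.

\end{document}
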